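# SHARP LIMITS ON BRANCH-AND-BOUND DUAL BOUNDS FOR THE ARC FORMULATION OF THE LEAST COST INFLUENCE PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Least Cost Influence Problem asks for the cheapest incentives that make a behavior reach a prescribed fraction of a social network. De Melo, Vignatti, Miyazawa and Ota strengthened branch-and-bound on its arc formulation with a dual bound and a branching rule based on strongly connected components. We determine how far this approach can go. Consider symmetric, unit-weight, pseudo-random networks with $n$ vertices, growing degree $\Delta$ and thresholds $\theta\Delta$. We give a closed formula, exact to first order, for the best dual bound that a tree with $\Delta^{\gamma n}$ leaves can prove by branching on binary variables. For majority thresholds and full adoption, this bound is a fraction $\gamma^2$ of the optimum. A depth-first rule attains the formula with the plain LP-relaxation. No rule does better, even if every node has all valid inequalities for acyclicity and solves the NP-hard condensed problem exactly. We also give a weighted instance on which exceeding the smallest threshold takes $\Omega((n-3)!)$ leaves and cuts, even with arbitrary split disjunctions and split cuts. In contrast, $(n+1)^n$ leaves solve every instance.

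**Keywords:** branch-and-bound, dual bounds, social networks.

## 1 INTRODUCTION

In threshold models of diffusion, a person adopts a behavior once enough acquaintances have adopted it. Kempe et al. (2003) and Chen (2009) studied how to select the initial adopters. The LEAST COST INFLUENCE PROBLEM (LCIP) replaces this selection by partial incentives, which lower the thresholds. Günneç et al. (2020a,b) and Fischetti et al. (2018) developed integer programming methods for it. More recently, Como et al. (2026) gave closed-form bounds on its optimum.

De Melo et al. (2023) solve an arc formulation of the LCIP by branch-and-bound. At each node they contract the strongly connected components of the remaining graph to obtain a combinatorial dual bound, and they branch so as to create more components. For partial adoption they define a stronger bound, the optimum of the WEIGHTED LEAST COST INFLUENCE PROBLEM (WLCIP) on the contracted graph. They prove that problem NP-hard and leave its use open. Their method improves on the LP-relaxation in experiments, but large gaps remain on the denser graphs. It is natural to ask whether a better branching rule, more cuts or a WLCIP solver could close such gaps.

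Exponential lower bounds for variable branching go back to Jeroslow (1974) and Chvátal (1980). Dadush & Tiwari (2020), Dey et al. (2023) and Gläser & Pfetsch (2023) obtained lower bounds for general disjunctions. These works concern the cost of finishing the search on other problems. Le Bodic & Nemhauser (2017) study tree size as a function of a target dual bound, in an abstract model with prescribed branching gains. We are not aware of earlier bounds on tree size for the arc formulation of the LCIP.

### 1.1 Contributions

Our main result, Theorem 1, gives the trade-off between tree size and dual bound when the tree branches on the binary variables of the arc formulation. It applies to every sequence of symmetric, unit-weight, pseudo-random networks of degree $\Delta\to\infty$ with thresholds $(\theta+o(1))\Delta$. Under full adoption, the best tree with $\Delta^{\gamma n}$ leaves, $0<\gamma\le1$, asymptotically proves the fraction

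$$\left(\frac{g^2+2\theta-1}{2g\theta}\right)^2,\qquad g=\max\left\{\gamma,\sqrt{|2\theta-1|}\right\},$$

of the optimum. Thus the bound makes no first-order progress until $\gamma$ passes $\sqrt{|2\theta-1|}$, and solving the instance takes $\Delta^{(1-o(1))n}$ leaves. The formula is the same with or without the combinatorial bound, the exact WLCIP bound and the convex hull of the acyclicity constraints.

We then consider split disjunctions and split cuts. On one instance the combinatorial bound replaces a search of size $\Omega((n-1)!)$ by a single node. On a weighted variant it stays at $1$ for a search of size $\Omega((n-3)!)$, although the optimum is arbitrarily large. Finally, a small change of formulation reduces the tree to $2^{O(n)}$ leaves on complete unit-weight graphs with equal thresholds and full adoption.

Sections 2 and 3 define the instances and the trees and state the main theorem. Sections 4 and 5 prove its two halves. Section 6 treats the other settings, and Section 7 concludes.

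## 2 PROBLEM DEFINITION

Let $G=(V,E)$ be a directed graph on $n$ vertices, with positive integer weights $d_{ij}$ and thresholds $t_i$. Write $N_j$ for the set of in-neighbors of $j$, and $r^+=\max\{r,0\}$. Given incentives $\mathbf y$, a vertex $j$ becomes active, and stays so, once $y_j$ plus the weight of the arcs from its active in-neighbors reaches $t_j$.

**Problem 1 (LCIP).** *Given $G$, $\mathbf d$, $\mathbf t$ and $\alpha\in(0,1]$, find $\mathbf y\in\mathbb N_0^V$ of minimum sum that activates at least $\lceil\alpha n\rceil$ vertices.*

For an ordering $\pi:V\to\{0,\dots,n-1\}$, let $I_\pi(v)$ be the weight of the arcs entering $v$ from earlier vertices. The optimum is

$$\mathrm{OPT}=\min_\pi\sum_{v:\,\pi(v)<\lceil\alpha n\rceil}(t_v-I_\pi(v))^+. \tag{1}$$

Indeed, these payments activate the first $\lceil\alpha n\rceil$ vertices. Conversely, any solution orders the vertices by activation time. This reformulation is standard (see Como et al., 2026, for $\alpha=1$).

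Let $e(S,T)$ denote the number of arcs with tail in $S$ and head in $T$.

**Definition 1 (Pseudo-random Sequence).** *Fix $\theta\in(0,1)$ and $\alpha\in(0,1]$. A sequence of instances is pseudo-random if:*

- *$G$ arises from a simple $\Delta$-regular graph, with $\Delta\to\infty$, by replacing each edge with two opposite arcs of weight $1$;*
- *$e(S,T)=\Delta|S||T|/n+o(n\Delta)$, uniformly over $S,T\subseteq V$;*
- *$t_v=(\theta+o(1))\Delta$, uniformly over $v\in V$.*

By the expander mixing lemma (Alon & Chung, 1988), the error in the second condition is at most $\lambda n$, where $\lambda$ is the second largest absolute value of an adjacency eigenvalue. So every family with $\lambda=o(\Delta)$ qualifies, from complete graphs to sparse expanders.

**Lemma 1.** *In a pseudo-random sequence, uniformly over sets $S$ and orderings $\pi$:*

(a) $\sum_v\big|e(S,\{v\})-\Delta|S|/n\big|=o(n\Delta)$;

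(b) $\sum_v\big|I_\pi(v)-\Delta\pi(v)/n\big|=o(n\Delta)$;

(c) $\mathrm{OPT}=(\omega+o(1))n\Delta$, *where* $\omega=\int_0^\alpha(\theta-s)^+\,ds$.

**Proof.** For (a), apply Definition 1 to the set $T$ of vertices with positive deviation and to its complement.

For (b), fix $m$ and cut $\pi$ into $m$ intervals of length at most $\lceil n/m\rceil$. For each $v$, let $S$ and $S'$ be the prefixes that end just before and at the end of its interval. Then $e(S,\{v\})\le I_\pi(v)\le e(S',\{v\})$, and both $|S|$ and $|S'|$ are within $\lceil n/m\rceil$ of $\pi(v)$. Applying (a) to the $m+1$ prefixes bounds the sum by $\Delta\lceil n/m\rceil+o(n\Delta)$. Since $m$ is arbitrary, (b) follows.

Part (c) follows from (b) and (1). □

Note that $\omega=\theta^2/2$ whenever $\alpha\ge\theta$.

## 3 INTEGER LINEAR PROGRAMMING FORMULATION

We use the arc formulation of de Melo et al. (2023), which specializes a model of Fischetti et al. (2018). The variable $x_i$ marks an active vertex, and $z_{ij}$ marks an arc that carries influence.

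$$\min\ \sum_{i\in V}y_i$$

$$\text{s.t.}\quad y_j+\sum_{i\in N_j}d_{ij}z_{ij}\ge t_jx_j\qquad\forall j\in V, \tag{2}$$

$$\sum_{(i,j)\in C}z_{ij}\le\sum_{i\in V(C)\setminus\{v\}}x_i\qquad\forall\text{ directed cycle }C,\ v\in V(C), \tag{3}$$

$$z_{ij}\le x_i\qquad\forall (i,j)\in E\text{ with }(j,i)\notin E, \tag{4}$$

$$\sum_{i\in V}x_i\ge\lceil\alpha n\rceil, \tag{5}$$

with $\mathbf x,\mathbf z$ binary and $\mathbf y$ nonnegative and integer.

Let $P$ be its LP-relaxation. Let $P^*\subseteq P$ consist of the points that satisfy (2) and $\mathbf y\ge0$ and have $(\mathbf x,\mathbf z)$ in the convex hull of the binary solutions of (3)–(5). Thus $P^*$ incorporates every inequality that is valid for those solutions.

### 3.1 The dual bound of a tree

Each node of a tree has a region $R$, defined by the constraints added on the way from the root. A *variable-branching tree* creates two children by fixing some $x_i$ or $z_{ij}$ to $0$ and to $1$. The variable may be chosen in any way.

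A sub-graph $G'$ is *admissible* at a node if it is obtained from $G$ by deleting some vertices and arcs whose variables vanish throughout $P^*\cap R$. Deleting those fixed to zero by branching is one example.

The *condensed problem* of $G'$ is the WLCIP of de Melo et al. (2023). Each strongly connected component $C$ is contracted to a vertex with threshold $\min_{v\in C}t_v$, and the weights of parallel arcs are added. One must activate, at least cost, components of total size at least $\lceil\alpha n\rceil$. By their Theorem 3, this costs no more than activating $\lceil\alpha n\rceil$ vertices of $G'$, so it gives a valid bound. It is at least the value returned by their linear-time algorithm.

**Definition 2 (Node Bounds).** *The LP bound of a node is the minimum of $\sum_i y_i$ over $P\cap R$. Its strong bound is the largest of the minimum over $P^*\cap R$ and the optima of the condensed problems of all admissible sub-graphs. An empty minimum is $+\infty$.*

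The bound of a tree is the smallest bound of a leaf. Let $B(L)$ and $B^*(L)$ be the largest LP bound and the largest strong bound of a variable-branching tree with at most $L$ leaves. Then $B(L)\le B^*(L)\le\mathrm{OPT}$.

For $g\in(0,1]$ with $g^2\ge|2\theta-1|$, define

$$c=c(g)=\frac{g^2+2\theta-1}{2g},\qquad \rho=\rho(g)=\frac{1+g-2\theta}{2g}.$$

Direct substitution gives

$$0\le c\le g,\qquad 0\le\rho\le1,\qquad \rho(1-g)=\theta-c,\qquad (1-\rho)g+\frac{1-g}{2}=\theta. \tag{6}$$

In particular, $c\le\theta$.

**Theorem 1.** *Consider a pseudo-random sequence. Fix $\gamma\in(0,1]$, and let $L=\Delta^{(\gamma+o(1))n}$ and $g=\max\{\gamma,\sqrt{|2\theta-1|}\}$. Then*

$$\lim\frac{B(L)}{n\Delta}=\lim\frac{B^*(L)}{n\Delta}=\min\left\{\omega,\ \frac{c(g)^2}{2}\right\}.$$

Suppose that $\alpha\ge\theta$. For $\gamma<1$ we have $g<1$ and $\rho>0$, so $c(g)<\theta$ by (6). Hence solving the instance takes $\Delta^{(1-o(1))n}$ leaves. More generally, if $(\theta-\frac12)^+<\beta\theta^2/2$ and $\beta\le1$, the exponent at which the bound reaches a fraction $\beta$ of the optimum is

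$$\gamma=\theta\sqrt\beta+\sqrt{\beta\theta^2+1-2\theta}.$$

**Table 1** – Exponent $\gamma$ needed to prove a fraction $\beta$ of the optimum when $\alpha\ge\theta$. A dash means that $2^n$ leaves suffice.

| | $\beta=0.01$ | $\beta=0.5$ | $\beta=0.9$ | $\beta=0.95$ |
|---|---|---|---|---|
| $\theta=0.3$ | 0.663 | 0.879 | 0.978 | 0.989 |
| $\theta=0.5$ | 0.100 | 0.707 | 0.949 | 0.975 |
| $\theta=0.7$ | – | – | 0.867 | 0.938 |

## 4 LOWER BOUND ON THE TREE SIZE

The two children of a node play very different roles. Fixing $z_{uv}=1$ forces $u$ to precede $v$. Fixing $z_{uv}=0$ removes one unit of influence and says nothing about the order. We will show that every small tree has a leaf where few order relations have been forced and little influence has been lost. At that leaf, an average of four orderings is a cheap point of $P^*$.

We first show that such a point also limits the combinatorial bounds.

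**Lemma 2.** *Suppose that all weights are $1$ and that $(\mathbf 1,\mathbf y,\mathbf z)\in P^*\cap R$. Then the strong bound of the node is at most $\sum_vy_v+n/2$.*

**Proof.** The minimum over $P^*\cap R$ is at most $\sum_v y_v$. An admissible $G'$ contains every vertex and the support of $\mathbf z$. Let $h_C$ be the number of arcs of $G'$ that enter a component $C$. Activating all components in topological order costs

$$\sum_C\Big(\min_{v\in C}t_v-h_C\Big)^+.$$

By (3) for cycles of length two, the arcs between any two vertices have total $z$-value at most $1$. So some $v\in C$ receives at most $(|C|-1)/2$ from inside $C$. It receives at most $h_C$ from outside. By (2), the term of $C$ is at most $y_v+|C|/2$. Summing over $C$ completes the proof. □

To find the leaf, we walk down the tree with a biased coin. Valuing the two answers unequally is the idea of the asymmetric Prover–Delayer games of Beyersdorff et al. (2010).

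**Lemma 3.** *Let $0<p<1$. Every variable-branching tree with at most $L$ leaves has a leaf for which there is a partition of $V$ into linearly ordered blocks such that:*

(a) *no $x_v$ is fixed to $0$;*

(b) *every arc fixed to $1$ goes forward inside a block;*

(c) *every arc fixed to $0$ goes backward inside a block, except for a set $Z$ of at most $2n/p$ arcs fixed to $0$;*

(d) *the sum of $|A|-1$ over the blocks $A$ is at most $\log(2L)/\log(1/p)$.*

**Proof.** Start at the root with singleton blocks and $Z=\emptyset$. If the branching variable is already fixed, keep its value. Otherwise choose the child as follows.

- For $x_v$, take the value $1$.
- For $z_{uv}$ with $u,v$ in the same block, take $1$ exactly when $u$ precedes $v$.
- For $z_{uv}$ with $u,v$ in different blocks, toss a coin. With probability $p$, take $1$ and merge the two blocks, placing the block of $u$ first. Otherwise take $0$ and add $(u,v)$ to $Z$.

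A merge preserves the order inside each block. So (a), (b) and (c) always hold, apart from the bound on $|Z|$.

There are fewer than $n$ merges. Hence $\mathbb E|Z|$ is at most the expected number of failures before the $n$-th success, which is less than $n/p$. By Markov's inequality, $|Z|>2n/p$ has probability less than $1/2$.

A leaf determines the coin tosses that lead to it, so a leaf with $k$ merges is reached with probability at most $p^k$. Let $k_0=\log(2L)/\log(1/p)$. More than $k_0$ merges occur with probability at most $Lp^{k_0}=1/2$.

Some outcome avoids both events. The sum in (d) equals its number of merges. □

**Theorem 2.** *Under the hypotheses of Theorem 1, $B^*(L)\le(c(g)^2/2+o(1))\,n\Delta$.*

**Proof.** Take any tree with at most $L$ leaves and apply Lemma 3 with $p=(\ln\Delta)/\Delta$. Then $|Z|=o(n\Delta)$, and the sum in (d) is at most $(\gamma+o(1))n$.

Fewer than $\sqrt n$ blocks have more than $\sqrt n$ vertices. Together they therefore contain at most $(g+o(1))n$ vertices. Concatenate them and, if necessary, append further blocks until at least $gn$ vertices are used. This gives an ordered set $Q$ with $|Q|=(g+o(1))n$. The remainder $U=V\setminus Q$ is a union of blocks of size at most $\sqrt n$.

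Choose a random ordering $\pi$ by two independent decisions.

1. List the blocks of $U$ in a fixed sequence or in the reverse sequence, each with probability $1/2$. The order inside each block is kept.
2. Place $U$ before $Q$ with probability $\rho=\rho(g)$, and after $Q$ otherwise.

By (6), the vertex $v$ in position $i=0,1,\dots$ of $Q$ has

$$\mathbb E\,\pi(v)=i+\rho|U|=i+(\theta-c)n+o(n),$$

and every $v\in U$ has

$$\mathbb E\,\pi(v)=(1-\rho)|Q|+|U|/2+O(\sqrt n)=\theta n+o(n).$$

The forward arcs of $\pi$ outside $Z$ form an acyclic set. By Lemma 3, this set agrees with all arc fixings at the leaf. Let $\mathbf z$ be its expected incidence vector, and put $y_v=(t_v-\sum_{u\in N_v}z_{uv})^+$. Then $(\mathbf 1,\mathbf y,\mathbf z)\in P^*\cap R$. Using Lemma 1(b),

$$\begin{aligned}\sum_vy_v&\le|Z|+\sum_v\big(t_v-\mathbb E\,I_\pi(v)\big)^+\\&\le\Delta\sum_v\Big(\theta-\frac{\mathbb E\,\pi(v)}n\Big)^++o(n\Delta)\\&\le\Delta\sum_{i\ge0}\Big(c-\frac in\Big)^++o(n\Delta)=\Big(\frac{c^2}2+o(1)\Big)n\Delta.\end{aligned}$$

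The result follows from Lemma 2, because $n/2=o(n\Delta)$. □

## 5 BRANCHING RULE

The preceding proof treats the forced order relations as if they formed one long chain. To match it, we branch so that they really do form a chain. Algorithm 1 runs a depth-first search (Tarjan, 1972) against the direction of the arcs. It discovers by branching which arcs are present, and it continues separately in each child. A vertex is *visited* when it is pushed and *finished* when it is popped. Ties are broken by a fixed numbering.

**Algorithm 1: Depth-First Branching**

**Input:** an instance and an integer $k$.

1. Branch on all variables $x_v$, and let $S=\{v:x_v=1\}$. If $|S|<\lceil\alpha n\rceil$, stop, as the node is infeasible.
2. Starting with an empty stack, repeat while fewer than $\min\{k,|S|\}$ vertices have been visited:
   - If the stack is empty, push an unvisited vertex of $S$.
   - Otherwise let $v$ be its top. If some unvisited $u\in S\cap N_v$ has $z_{uv}$ unfixed, branch on $z_{uv}$, and push $u$ in the child $z_{uv}=1$. If there is no such $u$, pop $v$.

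At a leaf reached in step 2, let $Q$ list the finished vertices in order of finishing, followed by the stack from top to bottom. Let $U=S\setminus Q$.

**Lemma 4.** *For any instance, every point of $P\cap R$ at such a leaf satisfies the following, for arcs that exist:*

(a) *$z_{uv}=0$ if $u\notin S$, or if $u,v\in Q$ and $u$ comes after $v$;*

(b) *$z_{uv}+z_{wu}\le1$ if $u\in U$, $v,w\in Q$, and $v$ equals or precedes $w$.*

**Proof.** If $u\notin S$, then $z_{uv}\le x_u=0$ by (3) or (4). For the remaining cases we use two facts. First, every vertex on the stack has a path of arcs fixed to $1$ to each vertex below it. Second, when $v$ is finished, all arcs into $v$ from unvisited vertices of $S$ have been fixed to $0$.

Let $u$ come after $v$ in $Q$. If $v$ was finished before $u$ was visited, then $z_{uv}$ is fixed to $0$. Otherwise $u$ lay below $v$ on the stack. Then $(u,v)$ closes a cycle whose other arcs are fixed to $1$, and (3) gives $z_{uv}=0$.

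In (b), if $v$ is finished, then $z_{uv}=0$. Otherwise $v$ and $w$ are both on the stack, and a possibly empty path of arcs fixed to $1$ leads from $v$ to $w$. Apply (3) to the cycle formed by this path, $(w,u)$ and $(u,v)$. □

**Lemma 5.** *If all out-degrees are at most $\Delta$, where $\Delta\ge1$, then Algorithm 1 creates at most $\min\{3^n\Delta^k,(\Delta+2)^n\}$ leaves. Every leaf with $U=\emptyset$ has LP bound at least $\mathrm{OPT}$. In particular, $k=n$ solves every instance with at most $(n+1)^n$ leaves.*

**Proof.** A leaf is determined by $S$ and by the arcs fixed to $1$. There are at most $k$ such arcs, and each vertex is the tail of at most one. So it suffices to record for each vertex whether it is outside $S$, in $S$ without such an arc, or the tail of a specified arc. This gives both counts.

If $U=\emptyset$, then Lemma 4(a) and (2) force every vertex of $S$ to pay at least its cost in the ordering $Q$. By (1), the total is at least $\mathrm{OPT}$. □

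It remains to analyze the leaves where the search is cut short.

**Theorem 3.** *Under the hypotheses of Theorem 1, $B(L)\ge(\min\{\omega,c(g)^2/2\}-o(1))\,n\Delta$.*

**Proof.** *Case 1: $\gamma^2\le|2\theta-1|$.* Here $c(g)^2/2=(\theta-\frac12)^+$, so we may assume $\theta>\frac12$. Branch only on $\mathbf x$, which gives $2^n\le L$ leaves for large $n$.

At a feasible leaf, $|S|=\sigma n$ with $\alpha\le\sigma\le1$. Summing (2) over $S$ and using the cycles of length two gives

$$\sum_vy_v\ge\sum_{v\in S}t_v-\frac{e(S,S)}2=\Big(\sigma\theta-\frac{\sigma^2}2+o(1)\Big)n\Delta.$$

The function $\sigma\theta-\sigma^2/2$ is concave, so it suffices to check the endpoints. At $\sigma=1$ it equals $\theta-\frac12$. At $\sigma=\alpha$ it equals $\omega$ if $\alpha\le\theta$, and it is at least $\theta-\frac12$ otherwise.

*Case 2: $\gamma^2>|2\theta-1|$.* Fix $g'$ with $\sqrt{|2\theta-1|}<g'<\gamma$. Put $c=c(g')$ and $\mu=c/g'\in(0,1]$. Run Algorithm 1 with $k=\lfloor g'n\rfloor$. By Lemma 5 it has at most $L$ leaves for large $n$, and its leaves with $U=\emptyset$ have bound at least $\mathrm{OPT}$.

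Consider any other feasible leaf and a point of $P\cap R$. Then $|Q|=k$ and $|U|=\sigma n$, with $0\le\sigma\le1-g'+o(1)$. Let $F$ consist of the first $\lfloor cn\rfloor$ vertices of $Q$. For $u\in U$, let $r_u$ and $m_u$ be its numbers of neighbors in $F$ and in $Q$. We claim that

$$\sum_{v\in F\cap N_u}z_{uv}+\mu\sum_{w\in Q\cap N_u}z_{wu}\le\max\{r_u,\mu m_u\}. \tag{7}$$

List the neighbors of $u$ in $Q$ in order as $w_1,\dots,w_{m_u}$. The first $r_u$ of them are those in $F$. For $0<s\le m_u$, put $f(s)=z_{u,w_{\lceil s\rceil}}$. Since $\mu\le1$, Lemma 4(b) gives

$$f(\mu s)+z_{w_{\lceil s\rceil},u}\le1.$$

Integrating over $s$ and multiplying by $\mu$, we obtain

$$\int_0^{\mu m_u}f+\mu\sum_{w\in Q\cap N_u}z_{wu}\le\mu m_u.$$

The first sum in (7) is $\int_0^{r_u}f$. As $0\le f\le1$, it is at most $\int_0^{\mu m_u}f+(r_u-\mu m_u)^+$. This proves (7).

Now add the constraints (2), with multiplier $1$ on $F$ and multiplier $\mu$ on $U$. By Lemma 4(a), the set $F$ receives influence only from $F\cup U$, and $U$ only from $U\cup Q$. Bound the arcs inside $F$ and inside $U$ by the cycles of length two, and the remaining arcs by (7). This yields

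$$\sum_vy_v\ge\sum_{v\in F}t_v-\frac{e(F,F)}2+\mu\Big(\sum_{u\in U}t_u-\frac{e(U,U)}2\Big)-\sum_{u\in U}\max\{r_u,\mu m_u\}.$$

Since $\mu g'=c$, Lemma 1(a) shows that the last sum is $c\Delta|U|+o(n\Delta)$. Hence $\sum_vy_v\ge(\Phi(\sigma)-o(1))n\Delta$, where

$$\Phi(\sigma)=c\theta-\frac{c^2}2+\mu\Big(\sigma\theta-\frac{\sigma^2}2\Big)-c\sigma.$$

This function is concave. We have $\Phi(0)\ge c^2/2$ because $c\le\theta$, and

$$\Phi(1-g')=-\frac{c^2}2+\mu\Big(\theta-\frac{1-g'^2}2\Big)=-\frac{c^2}2+\mu g'c=\frac{c^2}2.$$

So the leaf has LP bound at least $(c(g')^2/2-o(1))n\Delta$, uniformly over the leaves. Letting $g'$ tend to $\gamma=g$ finishes the proof. □

Theorem 1 follows from Theorems 2 and 3, Lemma 1(c) and the inequalities $B(L)\le B^*(L)\le\mathrm{OPT}$.

## 6 OTHER DISJUNCTIONS AND FORMULATIONS

### 6.1 Split disjunctions and split cuts

Write $\xi=(\mathbf x,\mathbf y,\mathbf z)$. A *split disjunction* has the form $a^\top\xi\le b$ or $a^\top\xi\ge b+1$, with $a$ and $b$ integer. In a *branch-and-cut tree*, a node may branch on any such disjunction. It may instead add to $R$ a *split cut*, that is, an inequality valid for $P^*\cap R$ on both sides of such a disjunction. This includes branching on incentives and Gomory cuts. The *size* of the tree is its number of leaves plus twice its number of cuts.

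We use a hiding-set argument. Hiding sets are due to Kaibel & Weltge (2015), and their use for branch-and-bound to Gläser and Pfetsch (see the introduction of Gläser & Pfetsch, 2023).

**Lemma 6.** *Let $X$ be a finite set of integer points such that the midpoint of any two distinct ones lies in $P^*$. In a branch-and-cut tree of size less than $|X|$, the region of some leaf contains two points of $X$.*

**Proof.** Branching passes each point of $X\cap R$ to a child. Suppose that a cut removed three points of $X\cap R$. Two of them would lie on the same side of its disjunction. Their midpoint would lie on that side, belong to $P^*\cap R$ and violate the cut, which is impossible. So each cut removes at most two points, and the points that reach the leaves outnumber the leaves. □

**Lemma 7.** *Let $C_1\ne C_2$ be directed Hamiltonian cycles on the same vertex set. The sum of their incidence vectors is the sum of the incidence vectors of two acyclic arc sets, each containing $C_1\cap C_2$.*

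**Proof.** The common arcs form disjoint paths. Take a maximal common path, possibly a single vertex, from $v$ to $v'$. It is not spanning, since $C_1\ne C_2$. Let $a_1$ be the arc of $C_1$ entering $v$, and $a_2$ the arc of $C_2$ leaving $v'$. By maximality, $a_1\notin C_2$ and $a_2\notin C_1$. The tail of $a_1$ and the head of $a_2$ lie outside the common path.

The Hamiltonian path $C_1-a_1$ begins with the common path, so $a_2$ goes forward along it. The Hamiltonian path $C_2-a_2$ ends with the common path, so $a_1$ goes forward along it. Thus $C_1-a_1+a_2$ and $C_2-a_2+a_1$ are the required sets. □

**Theorem 4.** *Let $n\ge5$ and $\lceil\alpha n\rceil\ge2$.*

(a) *On the complete directed graph with unit weights and thresholds, the combinatorial bound proves $\mathrm{OPT}=1$ at the root. If nodes are bounded by $P^*$ alone, every branch-and-cut tree with a positive bound has size at least $(n-1)!$.*

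(b) *For every integer $W\ge2$ there is an $n$-vertex instance, with weights and thresholds in $\{1,W\}$ and $\mathrm{OPT}=W$, on which every branch-and-cut tree with strong bound greater than $1$ has size at least $(n-3)!$.*

**Proof.** (a) The smallest threshold is $1$, and paying one vertex activates all others. Let $X$ consist of the $(n-1)!$ points $(\mathbf 1,\mathbf 0,\mathbf z)$ in which $\mathbf z$ is a Hamiltonian cycle. They satisfy (2), so their midpoints lie in $P^*$ by Lemma 7. By Lemma 6, a smaller tree has a leaf with bound $0$.

(b) Take the complete directed graph on $\{1,\dots,n-1\}$ with all weights and thresholds equal to $W$. Add a vertex $s$ of threshold $1$ and two arcs $(1,s)$ and $(s,2)$ of weight $1$. Paying $W$ to vertex $1$ activates everything. In (1), an ordering starts either with a payment of $W$, or with a payment of $1$ followed by one of at least $W-1$. So $\mathrm{OPT}=W$.

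Let $X$ consist of the points $(\mathbf 1,\mathbf 0,\mathbf z)$ in which $\mathbf z$ is formed by $(1,s)$, $(s,2)$ and a Hamiltonian cycle on $\{1,\dots,n-1\}$ through the arc $(1,2)$. There are $(n-3)!$ of them, and they satisfy (2). The two acyclic sets of Lemma 7 contain $(1,2)$, so they remain acyclic when $(1,s)$ and $(s,2)$ are added. Hence all midpoints lie in $P^*$.

By Lemma 6, a smaller tree has a leaf that contains such a midpoint. There the minimum over $P^*\cap R$ is $0$. Every admissible sub-graph contains the support of the midpoint, which is spanning and strongly connected. So every condensed problem has optimum $t_s=1$. □

Together with Lemma 5, this shows that the worst-case size of a smallest tree solving an $n$-vertex instance lies between $(n-3)!$ and $(n+1)^n$. The same range holds with or without the combinatorial bounds, and for both kinds of trees.

### 6.2 Orientation equations

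Lemma 3 exploits the fact that $z_{uv}=0$ does not imply $z_{vu}=1$. On a symmetric network with $\alpha=1$, one may impose $z_{uv}+z_{vu}=1$ without changing the optimum, by (1). Edge orientations of this kind underlie the formulations of Günneç et al. (2020a,b). On complete graphs they remove the factor $\log n$ from the exponent.

**Theorem 5.** *Consider the complete directed graph with unit weights, a common threshold $t\le n-1$ and $\alpha=1$. With the orientation equations, a variable-branching tree with $2^{O(n)}$ leaves has LP bound $\mathrm{OPT}$.*

**Proof.** Branching on $z_{uv}$ is now a comparison of $u$ with $v$. The deterministic algorithm of Blum et al. (1973) finds the $t$-th smallest of $n$ elements with $O(n)$ comparisons. Branch as it does. If the answers contain a cycle, stop, as the node is infeasible.

At every other leaf, each vertex is joined to the selected one, in one direction, by a path of arcs equal to $1$. Otherwise two orderings consistent with the answers would give the selected vertex different ranks. Let $F$ consist of the selected vertex and its $t-1$ predecessors. Each vertex of $F$ has such a path to each vertex outside $F$, so by (3) all arcs entering $F$ vanish. Summing (2) over $F$ gives

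$$\sum_vy_v\ge t^2-\binom t2=\frac{t(t+1)}2,$$

which equals $\mathrm{OPT}$ by (1). □

## 7 CONCLUSION

For the arc formulation on symmetric, unit-weight, pseudo-random networks, we determined to first order the best dual bound that variable branching can prove with $\Delta^{\gamma n}$ leaves. Depth-first branching with the LP-relaxation attains it. Neither branching on strong bridges, nor stronger acyclicity cuts, nor an exact WLCIP solver improves it. On other instances the combinatorial bound saves a factorial amount of work, but the worst case remains $n^{(1-o(1))n}$.

Theorem 1 is asymptotic, and its hypotheses do not include the randomly weighted small-world graphs tested by de Melo et al. (2023). It also does not cover branching on incentives, additional inequalities that involve $\mathbf y$, or the column generation model of Fischetti et al. (2018). Theorem 5 shows that changing the formulation can help. We leave open whether the orientation equations give trees with $2^{O(n)}$ leaves on all pseudo-random networks.
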